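# Two-Sided One-Shot Privacy Estimation by Time Reversal

Claude

*Autonomous unpublished manuscript*

## Abstract

An empirical privacy estimate reports the success of one attack, so a small value leaves open that another attack does much better. Andrew et al. (2024) proposed estimating the privacy loss of the final model from random canaries in a single training run, and asked when such an estimate speaks for all attacks. We show that their cosine estimate can miss by an arbitrary margin, even on a convex quadratic loss, and we give a one-shot estimate that is provably correct from both sides. The auditor trains briefly past the release and measures how fast the canaries are forgotten. For long, small-step runs of DP-FedAvg on a smooth, possibly non-convex loss in high dimension, this rate determines the privacy loss of a random canary under the optimal attack. The adversary may know the data, the loss and the client schedule. The auditor needs none of these, and we make no mixing assumption. We also identify the optimal attack, and prove that in this regime every non-convex loss leaks exactly like some convex quadratic loss.

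## 1 Introduction

In federated learning, a server trains a model from updates that clients compute on their own data. Clipping the updates and adding Gaussian noise makes the procedure differentially private (McMahan et al., 2018). The usual analysis protects every intermediate model. When only the final model is released, the resulting $\varepsilon$ may be far too pessimistic, and for non-convex losses no general method for finding the right value is known.

Andrew et al. (2024) proposed to measure it. They add canary clients whose updates are random unit vectors, and compute the cosine of each canary with the final model. In one of their experiments the estimate is $1.97$ while the analytical bound is $300$. Such a gap could mean that the model is private or that the attack is weak. They ask for conditions under which their estimate accounts for every attack, ask how it relates to formal bounds, and invite attempts to refute it.

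An estimate that accounts for every attack faces three obstacles.

- **The likelihood of the final model is intractable.** It is an integral over all hidden trajectories.
- **The auditor knows less than the adversary.** The auditor sees one run, while the adversary may know every client's data and have unlimited computation.
- **Non-convex training need not mix.** The final model cannot be treated as a sample from a known stationary law.

In this paper we overcome these obstacles by time reversal. Long before noisy gradient training mixes, its recent past, given the current model, is distributed almost like its near future. Whatever the best adversary can infer about the past is therefore exposed by training a little longer.

Suppose canaries $c_1,\dots,c_k$ participate in rounds $T-j$ for $j\in J$, the noise multiplier is $\sigma$, and the model $\theta_T$ is released. Our estimator is

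$$\hat\mu^2=\Big[\frac1{k\sigma^2}\sum_{i=1}^k\sum_{j\in J}\langle c_i,\ \theta_{T+j}-\theta_{T+j+2}\rangle\Big]_+ .$$

Our main result (Theorem 4.3) shows that detecting a canary from $\theta_T$ is asymptotically exactly as hard as distinguishing $\mathcal N(0,1)$ from $\mathcal N(\hat\mu,1)$. The optimal attack is to continue training from the released model and correlate the canary with the mean velocity.

The same symmetry gives formal bounds. The leakage agrees with that of a convex quadratic loss (Theorem 5.1). In particular, a canary inserted $j$ rounds before release has $\mu^2\le(1+o(1))/(ej\sigma^2)$, and the constant is sharp. Finally, we show that some assumption on the training rule is necessary for any estimator (Proposition 5.3).

These results concern the random canaries of Andrew et al. They cover every attack on such a client, but they are not worst-case guarantees over all clients.

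## 2 Background and related work

**Differential privacy.** Let $\mathsf H_\varepsilon(P,P')=\sup_E\{P(E)-e^\varepsilon P'(E)\}$. Let $\varepsilon(P,P';\delta)$ be the least $\varepsilon\ge0$ for which both $\mathsf H_\varepsilon(P,P')$ and $\mathsf H_\varepsilon(P',P)$ are at most $\delta$. Differential privacy bounds this quantity for the output laws on adjacent datasets. We write $\varepsilon_G(\mu;\delta)=\varepsilon(\mathcal N(\mu,1),\mathcal N(0,1);\delta)$, which is easy to compute (Balle & Wang, 2018; Dong et al., 2022).

**Private federated learning.** We take the clip norm to be 1, and absorb the constant server learning rate and averaging denominator into the units of $\theta\in\mathbb R^d$. DP-FedAvg with canaries is then

$$\theta_t=\theta_{t-1}+U_t(\theta_{t-1})+\sigma Z_t+\mathbf 1\{T-t\in J\}\sum_{i=1}^kc_i. \tag{1}$$

Here $\theta_0$ is fixed, and the random function $U_t$ is the sum of the real clients' clipped updates. The $Z_t$ are i.i.d. $\mathcal N(0,I)$, the $c_i$ are i.i.d. uniform on the unit sphere, and $J$ is a set of $m\ge1$ lags. The *side information* $S=(T,(U_t)_{t\ge1})$, the noise and the canaries are mutually independent. DP-SGD has the same form.

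**Definition 2.1.** The *true privacy loss* of a random canary in the released model is

$$\varepsilon^*=\varepsilon\big(\mathrm{Law}(c_1\mid S,\theta_T),\ \mathrm{Unif}(\mathbb S^{d-1});\ \delta\big).$$

This is the game of Andrew et al., in which the adversary must tell an inserted canary from a fresh one, now played optimally and with knowledge of $S$. The value depends on the released model, and so may depend on the basin that training reached.

It is convenient to put $g_i=R_ic_i$, where the $R_i\sim\chi_d$ are independent of everything else. Replacing $c_1$ by $g_1$ and the uniform law by $\mathcal N(0,I)$ leaves $\varepsilon^*$ unchanged.

**Privacy auditing.** Audits turn the success of an attack into a lower bound on $\varepsilon$, using many runs (Jagielski et al., 2020; Nasr et al., 2023) or one (Steinke et al., 2023; Mahloujifar et al., 2025; Agrawal et al., 2026). One knows that an audit is tight when it meets an analytical bound. For the final model a gap usually remains (Cebere et al., 2025), although specially designed losses close it (Annamalai, 2024). Steinke et al. (2025) propose linear losses as a heuristic guide, and find quadratic and other counterexamples.

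Optimal attacks are known when the model is an exact Gibbs sample (Sablayrolles et al., 2019), and under a stationary quadratic approximation (Suri et al., 2024). Jagielski et al. (2023) measure forgetting through the decay of particular attacks. We know of no earlier single-run estimator proved to match the optimal attack on the final model for general smooth non-convex losses.

**Amplification by iteration.** For smooth convex losses, an update made $j$ rounds before release has $\mu^2=O(1/(j\sigma^2))$ (Feldman et al., 2018; see also Altschuler & Talwar, 2022). The method extends to non-convex losses (Chien & Li, 2025). When a step can expand distances by $1+\ell$, however, its bound levels off at order $\ell/\sigma^2$. Those bounds hold for worst-case updates. Ours are for random updates, and they have no such plateau.

**Time reversal.** Our starting point is the fluctuation–dissipation principle (Kubo, 1966). Ganguli et al. (2008) compute the Fisher information that a linear network retains about past inputs, which is essentially (3) below. Rahav & Mukamel (2010) study how equilibrium constrains the second-order relative entropy of a pulsed system. Cugliandolo et al. (1997) bound violations of the principle by entropy production. Balasubramanian et al. (2022) show by time averaging that non-convex Langevin sampling is nearly stationary without mixing. We combine these ideas with sequential coupling in the style of Marton (1996) and the second-moment method for Gaussian mixtures (Ingster & Suslina, 2003).

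## 3 One-shot privacy estimation for quadratic losses

We begin with a reduction that holds for any update rule. Put $\zeta=(1+km/\sigma^2)/\sqrt d$. In the *planted model*, we run (1) without canaries and afterwards set

$$g_i=w+G_i,\qquad w=\frac1{\sigma\sqrt d}\sum_{j\in J}Z_{T-j},$$

with fresh independent $G_i\sim\mathcal N(0,I)$.

**Lemma 3.1.** *The laws of $(S,(\theta_t)_t,g_1,\dots,g_k)$ in the real and planted models are within total variation distance $\zeta$.*

Proofs are deferred to Appendix A. By the lemma, attacking a random canary amounts to inferring the noise of the rounds in which it participated. The lemma also links Definition 2.1 to the usual comparison of training with and without a client. The two values of $\mathsf H_\varepsilon$, averaged over $(S,\theta_T)$ and over $c_1$ respectively, differ by at most $2e^\varepsilon\zeta$.

From now on write $x_t=\theta_t/\sigma$. On a quadratic loss the canary-free run is $x_t=\Omega x_{t-1}+Z_t$ with $\Omega$ symmetric. Suppose the spectrum of $\Omega$ lies in $[0,1)$ and the run is stationary. Then $x_T$ has covariance $(I-\Omega^2)^{-1}$, and

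$$\mathbb E[Z_{T-j}\mid x_T]=\Omega^j(I-\Omega^2)x_T=\mathbb E[x_{T+j}-x_{T+j+2}\mid x_T]. \tag{2}$$

The adversary wants the left side, and the auditor can sample the right side without knowing $\Omega$. If $\rho$ is the spectral distribution of $\Omega$, then

$$\sigma^2\,\mathbb E\big|\mathbb E[w\mid x_T]\big|^2=\sum_{j,l\in J}\int(1-z^2)z^{j+l}\rho(dz)=\sum_{j,l\in J}(r_{j+l}-r_{j+l+2}). \tag{3}$$

Here $r_i=\int z^i\rho(dz)$ is the mean dot product of a canary with the model $i$ rounds after a single insertion. So leakage at lag $j$ is the *rate of forgetting at lag $2j$*. The cosine measures a different quantity.

**Proposition 3.2.** *Fix $\delta\in(0,1)$ and $0<\varepsilon_0<\varepsilon_1$. There are $\sigma$, $T$, $J$ and convex quadratic losses with the following property. As $d\to\infty$ through even values with $k=\lceil d^{1/3}\rceil$, with probability tending to one, the final-model cosine estimate of Andrew et al. is below $\varepsilon_0$ while $\varepsilon^*>\varepsilon_1$.*

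## 4 One-shot privacy estimation for non-convex losses

Algorithm 1 uses the right side of (2). We show that it remains correct without linearity, convexity or stationarity.

> **Algorithm 1: Privacy estimation by time reversal**
>
> **Input:** lags $J$, noise multiplier $\sigma$, number of canaries $k$, horizon $N$, target $\delta$.
>
> 1. Draw $T$ uniformly from $\{N+1,\dots,2N\}$, and draw the canaries.
> 2. Run (1) for $T$ rounds and release $\theta_T$.
> 3. Run $\max J+2$ more rounds without canaries, keeping these iterates private.
> 4. Set $s\leftarrow(k\sigma^2)^{-1}\sum_i\sum_{j\in J}\langle c_i,\theta_{T+j}-\theta_{T+j+2}\rangle$.
> 5. Return $\hat\mu=\sqrt{\max(s,0)}$ and $\hat\varepsilon=\varepsilon_G(\hat\mu;\delta)$.

**Assumption 4.1.** There is a smooth $F$ with $-\ell I\preceq\nabla^2F\preceq LI$, where $0\le\ell\le L\le1$, such that $F(\theta_0)-\inf F\le D\sigma^2d$ and, along the canary-free run,

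$$\mathbb E\,|U_t(\theta_{t-1})+\nabla F(\theta_{t-1})|^2\le\nu\sigma^2d\qquad\text{for all }t\ge1.$$

The step size is absorbed into $F$, so $L$ is step size times smoothness. The constant $D$ is the initial excess loss per parameter, in units of the noise variance. The residual $\nu$ covers client sampling and any non-gradient effect of clipping or local training. For example, suppose $n_c$ clients are sampled independently in each round and their expected total update is $-\nabla F$. Then we may take $\nu=n_c/(\sigma^2d)$.

Let $J\subseteq\{0,\dots,n-2\}$ with $2\le n\le N/4$. For later use we allow $T$ to be uniform on any $N$ consecutive integers in $[N/2,2N]$, independently of $(U_t)$. Define

$$\kappa=\frac{D+\log N}{N}+L^2+\nu,\qquad\eta=\sqrt{n\kappa},\qquad M=\frac m{\sigma\sqrt n},\qquad A=(1+Ln)(1+\ell)^n.$$

The number $M$ is the Gaussian privacy parameter of an $n$-round run on a linear loss, and it sets the scale of the answer. Throughout, $C$ denotes an absolute constant.

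Put $f(x)=F(\sigma x)/\sigma^2$ and $u=-\nabla f$. The canary-free run becomes

$$x_t=x_{t-1}+u(x_{t-1})+Z_t+e_t,\qquad\mathbb E|e_t|^2\le\nu d, \tag{4}$$

where $e_t$ is a function of $(S,x_{t-1})$. The key fact is that the reversed run obeys the same recursion.

**Lemma 4.2.** *Suppose Assumption 4.1 holds and $\kappa\le1$. On an enlarged probability space, and independently of $T$, the canary-free run satisfies*

$$x_{t-1}=x_t+u(x_t)+\bar Z_t+\bar e_t\quad(2\le t\le3N),\qquad\sum_{t=2}^{3N}\mathbb E|\bar e_t|^2\le CN\kappa d. \tag{5}$$

*Here $\bar Z_t\sim\mathcal N(0,I)$ is independent of $(S,(x_i)_{i\ge t},(\bar Z_i)_{i>t})$, and $Z_t$ is independent of $(S,(x_i)_{i<t},(\bar Z_i)_{i<t})$.*

A *continuation* from $x$ is a sequence $y_0=x$, $y_{j+1}=y_j+u(y_j)+Z'_{j+1}$, with i.i.d. standard Gaussian $Z'_j$. Define

$$v_j=\mathbb E[y_j-y_{j+2}\mid y_0=x_T],\qquad v=\frac1{\sigma\sqrt d}\sum_{j\in J}v_j,\qquad\mu=|v|.$$

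These are functions of the released model.

**Theorem 4.3.** *Suppose Assumption 4.1 holds and $\eta\le1$. In the run with canaries, the following hold.*

1. *The adversary faces a Gaussian shift:*
$$\mathbb E\ \mathrm{TV}\big(\mathrm{Law}(g_1\mid S,\theta_T),\ \mathcal N(v,I)\big)\le CA^2(M\eta+\zeta).$$
2. *Algorithm 1 measures its size:*
$$\mathbb E\min\{1,|\hat\mu^2-\mu^2|\}\le CA^2\Big(M^2\eta+\zeta+\sqrt{m/(\sigma^2k)}\Big).$$
3. *Along any sequence of instances with $A$ and $M$ bounded, $\eta\to0$, $\zeta\to0$ and $\sigma^2k/m\to\infty$, we have $\hat\varepsilon-\varepsilon^*\to0$ in probability for every fixed $\delta\in(0,1)$.*

The factor $A$ is bounded whenever $Ln$ is, and for convex losses it is just $1+Ln$. With $Ln$ bounded, $\eta\to0$ asks for three things:

- small steps, $L\to0$;
- small residuals, $n\nu\to0$;
- a long run, $N\gg n(D+\log N)$.

For bounded $D$, neither the step size nor the run length depends on the dimension or on a mixing time. The regime includes one participation with $\sigma\asymp n^{-1/2}$, where the standard analysis gives $\varepsilon$ of order $n$.

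By part 1, thresholding $\langle c,v\rangle$ is an asymptotically optimal attack. It is also efficient. By (9) below, averaging $r$ continuations estimates $v$ with root-mean-square error at most $2A\sqrt{m/(\sigma^2r)}$, whatever the dimension.

## 5 Formal bounds and limits

### 5.1 Non-convex losses leak like convex quadratics

Let $Q_{jl}=\langle v_j,v_l\rangle/d$, so that $\sigma^2\mu^2=\sum_{j,l\in J}Q_{jl}$. This matrix describes all schedules in the window at once. It always takes the form (3).

**Theorem 5.1.** *Consider a sequence of instances satisfying Assumption 4.1, with $n\to\infty$, $Ln$ bounded, $\eta\to0$ and $\zeta\to0$. Then*

$$\inf_\rho\ \max_{0\le j,l\le n}\ n\Big|Q_{jl}-\int(1-z^2)z^{j+l}\rho(dz)\Big|\longrightarrow0$$

*in probability, where $\rho$ ranges over probability measures on $[0,1]$. Consequently,*

$$\mu^2\le\frac1{\sigma^2}\max_{0\le z\le1}(1-z^2)\Big(\sum_{j\in J}z^j\Big)^2+o_P(M^2). \tag{6}$$

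For one participation at a lag $j\asymp n$, we have $\max_z(1-z^2)z^{2j}=j^j/(j+1)^{j+1}\le1/(ej)$. Hence

$$\mu^2\le\frac{1+o_P(1)}{e\,j\,\sigma^2}.$$

By (3), weight decay at rate $1/(2j)$ attains this constant.

### 5.2 Participation long before release

If a client participates a bounded number of times, lags beyond the window can be ignored, although training has not mixed.

**Corollary 5.2.** *Consider instances satisfying Assumption 4.1, with $k=1$ and $T$ uniform on $\{N+1,\dots,2N\}$. Suppose $L\to0$, $\kappa/L\to0$, $\zeta\to0$ and $L/\sigma^2$ is bounded. Let $J=J_0\cup J_1\subseteq[0,N/4]$ have bounded size, with $L\max J_0=O(1)$ and $L\min J_1\to\infty$. Then the laws of $(S,\theta_T,c_1)$ under schedules $J$ and $J_0$ differ by $o(1)$ in total variation.*

Every sequence of schedules of bounded size splits in this way along a subsequence. Its leakage is therefore given by the function $\mu$ that Algorithm 1 estimates for its recent part.

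### 5.3 An assumption on training is necessary

**Proposition 5.3.** *Fix $\delta\in(0,1)$, $\varepsilon_1>0$, a release round $T\ge2$ and a total run length $K\ge T$. Let $J=\{1\}$, and let $d\to\infty$ with $k=o(\sqrt d)$. There are $\sigma$ and two random update rules for which the laws of $(\theta_0,\dots,\theta_K,c_1,\dots,c_k)$ differ by $o(1)$ in total variation. Yet $\varepsilon^*=0$ under the first rule, and $\varepsilon^*>\varepsilon_1$ with probability tending to one under the second.*

So no function of the trajectory and the canaries estimates $\varepsilon^*$ for all update rules.

## 6 Conclusion

A single training run can determine the success of the best possible attack on a random canary. The relevant statistic is the rate of forgetting at the mirror image of the participation time. It works because long, small-step gradient training is nearly reversible, even on non-convex losses.

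The result has limits. It assumes a constant step size and clip norm and no momentum, so it does not cover the exact training recipes of Andrew et al. It says nothing about the initial phase of learning. Its error grows exponentially in $\ell n$, and is measured in total variation, so a very small $\delta$ needs a correspondingly small error. Removing the exponential factor, and extending the estimator to momentum and to data-dependent canaries, remain open.

## A Proofs of results from the main text

**Preliminaries.** We write $|\cdot|$ for the Euclidean norm, $\|X\|=(\mathbb E|X|^2)^{1/2}$, and $\mathcal W_2$ for the quadratic Wasserstein distance. We use three standard facts.

**(F1) Gaussian concentration.** If a centered random vector $\xi$ is a $\sqrt q$-Lipschitz function of a standard Gaussian vector, then $\mathbb Ee^{\langle a,\xi\rangle}\le e^{q|a|^2/2}$ for all $a$, and $\mathrm{Cov}(\xi)\preceq qI$.

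**(F2) Langevin kernels.** Let $P(x,y)$ be the time-one transition density of $dX_r=-\nabla f(X_r)\,dr+dB_r$, where $-I\preceq\nabla^2f\preceq I$. Then $e^{-2f(x)}P(x,y)=e^{-2f(y)}P(y,x)$. Moreover, every probability measure $p$ satisfies
$$\mathcal W_2^2(p,P(y,\cdot))\le C\,\mathrm{KL}(p\,\|\,P(y,\cdot)).$$
This follows from the local log-Sobolev inequality and the Otto–Villani theorem (Bakry et al., 2014, Theorems 5.5.2 and 9.6.1).

**(F3) Bernstein functions.** Let $\Delta:[0,\infty)\to[0,\infty)$ be continuous with $\Delta(0)=0$. If the kernel $\Delta(a)+\Delta(b)-\Delta(a+b)$ is positive semidefinite, then
$$\Delta(a)=\gamma a+\int_{(0,\infty)}(1-e^{-\lambda a})\,\pi(d\lambda)$$
for some $\gamma\ge0$ and some positive measure $\pi$ (Berg et al., 1984, Chapter 4).

### Proof of Lemma 3.1

Condition on $S$. In both models the trajectory is the same function of the vectors $Y_t=(\theta_t-\theta_{t-1}-U_t(\theta_{t-1}))/\sigma$. Put $y=m^{-1/2}\sum_{j\in J}Y_{T-j}$. In both models, the combinations of the $Y_t$ orthogonal to $y$ are standard Gaussian and independent of $(y,g)$. So it suffices to compare the laws of $(y,g)$.

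Let $b=\sqrt{m/(\sigma^2d)}$. In the real model the $g_i$ are i.i.d. standard Gaussian, and $y\mid g\sim\mathcal N(b\sqrt d\sum_ig_i/|g_i|,I)$. Introduce an intermediate model with $y\mid g\sim\mathcal N(b\sum_ig_i,I)$. The relative entropy of the real model with respect to it is

$$\tfrac12kb^2d\;\mathbb E(1-|g_1|/\sqrt d)^2\le\tfrac12kb^2d\;\mathbb E(1-|g_1|^2/d)^2=kb^2.$$

In the planted model $y\sim\mathcal N(0,I)$ and $g_i=by+G_i$. The log density ratio of the intermediate model to the planted model is $\frac12b^2(k|y|^2-|\sum_ig_i|^2)$. Its mean under the intermediate model is $dk^2b^4/2$. Two applications of Pinsker's inequality bound the total distance by $\sqrt{kb^2/2}+kb^2\sqrt d/2\le\zeta$. ∎

### Proof of Proposition 3.2

Fix any $L\in(0,1]$, and let $\Pi$ project onto the first $d/2$ coordinates. Take $F(\theta)=\frac L2|\Pi\theta|^2$, $U_t=-\nabla F$, $\theta_0=0$ and $J=\{0\}$. If enough clients share this update equally, clipping is inactive with probability tending to one.

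By Lemma 3.1 we may work in the planted model. For a unit vector $a$ determined by the run, the numbers $\langle g_i,a\rangle$ are conditionally i.i.d. $\mathcal N(\langle w,a\rangle,1)$. Also $\max_i\big||g_i|/\sqrt d-1\big|\to0$ in probability. The law of large numbers gives

$$\frac{\langle Z_T,x_T\rangle}d\to1,\quad\frac{\langle Z_T,\Pi x_T\rangle}d\to\frac12,\quad\lim\frac{|x_T|^2}d\ge\frac T2,\quad\lim\frac{|\Pi x_T|^2}d\le\frac1{2L}.$$

First take $a=x_T/|x_T|$. The cosines, multiplied by $\sqrt d$, have empirical variance tending to 1. Their empirical mean tends to a limit in $[0,\sqrt{2/T}/\sigma]$. So the cosine estimate, which compares the fitted Gaussian with $\mathcal N(0,1)$, has a limit of at most $\varepsilon_G(\sqrt{2/T}/\sigma;\delta)$.

Now take $a=\Pi x_T/|\Pi x_T|$. The statistic $\langle g_1,a\rangle$ shows that $\varepsilon^*\ge\varepsilon_G(\sqrt{L/2}/\sigma;\delta)-o_P(1)$. Choose $\sigma$ small, and then $T$ large. ∎

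### Proof of Lemma 4.2

*Moment bounds.* Write $u=u(x_{t-1})$. Smoothness, (4) and $L\le1$ give

$$\mathbb E[f(x_t)-f(x_{t-1})]\le\mathbb E\big[-\langle u,u+e_t\rangle+\tfrac12|u+e_t|^2\big]+\tfrac12Ld\le-\tfrac12\mathbb E|u|^2+\tfrac12(\nu+L)d.$$

Hence $\mathbb Ef(x_1)-\inf f\le(D+1)d$, and summing gives

$$\sum_{t=0}^{3N}\mathbb E|u(x_t)|^2\le CN(L+\kappa)d. \tag{7}$$

Let $u_t=u(x_{t-1})+e_t$ be the full drift. Then $\sum_{t\le3N}\mathbb E|u_t|^2\le CNd$, and so $\mathbb E|x_{3N}-x_0|^2\le CN^2d$.

*Entropy identity.* Given $S$, the run is a Markov chain. Write $K_t(x,\cdot)=\mathcal N(x+u_t,I)$ for its kernels and $p_t$ for its marginal densities. Let $h_t$ be the conditional differential entropy of $x_t$ given $S$. It is finite, because $p_t$ is bounded and $x_t$ has a finite second moment.

Apply Girsanov's theorem to the path $x+ru_t+B_r$, $0\le r\le1$. By data processing,

$$\mathrm{KL}(K_t(x,\cdot)\|P(x,\cdot))\le\tfrac12\int_0^1\mathbb E|u_t-u(x+ru_t+B_r)|^2dr\le|e_t|^2+L^2(|u_t|^2+d).$$

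Let $\mathcal K_t=\mathbb E\,\mathrm{KL}(\mathrm{Law}(x_{t-1}\mid S,x_t)\,\|\,P(x_t,\cdot))$. Bayes' rule and the symmetry in (F2) give

$$\begin{aligned}\mathcal K_t&=\mathbb E\log\frac{p_{t-1}(x_{t-1})K_t(x_{t-1},x_t)}{p_t(x_t)P(x_t,x_{t-1})}\\&=\mathbb E\,\mathrm{KL}(K_t(x_{t-1},\cdot)\|P(x_{t-1},\cdot))+2\,\mathbb E[f(x_{t-1})-f(x_t)]+h_t-h_{t-1}.\end{aligned}$$

The terms in $f$ and $h$ telescope. We have $h_1=\frac d2\log(2\pi e)$. Since Gaussians maximize entropy at a given second moment, $h_{3N}-h_1\le\frac d2\log(CN^2)$. Therefore $\sum_{t=2}^{3N}\mathcal K_t\le CN\kappa d$.

*Coupling.* For the diffusion started at $y$, Grönwall's inequality gives $\|X_r-y\|\le e(|u(y)|+\sqrt d)$ for $r\le1$. Using the same Brownian motion for both laws,

$$\mathcal W_2\big(P(y,\cdot),\mathcal N(y+u(y),I)\big)\le eL(|u(y)|+\sqrt d).$$

Together with (F2) and (7), this gives

$$\sum_{t=2}^{3N}\mathbb E\,\mathcal W_2^2\big(\mathrm{Law}(x_{t-1}\mid S,x_t),\ \mathcal N(x_t+u(x_t),I)\big)\le CN\kappa d.$$

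Choose optimal couplings measurably in $((U_i)_i,x_t)$ (Villani, 2009, Corollary 5.22). Given the run, draw the second coordinate of the $t$-th coupling from its conditional law given that the first equals $x_{t-1}$. Do this independently for each $t$, and call the result $x_t+u(x_t)+\bar Z_t$. This gives (5).

Given $(S,x_t)$, the vector $\bar Z_t$ is standard Gaussian. By the Markov property it is also conditionally independent of the later iterates and the later $\bar Z_i$. Finally, $(\bar Z_i)_{i<t}$ is built from $S$, $(x_i)_{i<t}$ and auxiliary randomness, and $Z_t$ is independent of all of these. ∎

### Proof of Theorem 4.3

Steps 1–4 take place in the planted model. Put $\Lambda=(1+\ell)^n$.

*Step 1: two continuations.* The map $x\mapsto x+u(x)$ is $(1+\ell)$-Lipschitz. So adding vectors $a_1,\dots,a_n$ to the noise of a continuation moves each $y_j$, $j\le n$, by at most
$$\Lambda\sum_i|a_i|\le\Lambda\sqrt n\Big(\sum_i|a_i|^2\Big)^{1/2}.$$

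Let $y^+$ and $y^-$ be the continuations from $x_T$ driven by $Z'_{j+1}=Z_{T+j+1}$ and by $Z'_{j+1}=\bar Z_{T-j}$, respectively. By Lemma 4.2:

- the noise of $y^-$ is i.i.d. standard Gaussian given $\mathcal F^+=\sigma(S,(x_i)_{i\ge T})$;
- the noise of $y^+$ is i.i.d. standard Gaussian given $\mathcal F^-=\sigma(S,(x_i)_{i\le T},(\bar Z_i)_{i\le T})$.

Since $T$ is uniform on $N$ values, (4), (5) and (7) give, for every fixed $|i|\le N/4$,

$$\|e_{T+i}\|+\|\bar e_{T+i}\|\le C\sqrt{\kappa d},\qquad\|u(x_{T+i})\|\le C\sqrt{(L+\kappa)d}.$$

Treating the residuals as perturbations of the noise, we get for $j\le n$

$$\|x_{T\pm j}-y_j^\pm\|\le C\Lambda n\sqrt{\kappa d},\qquad\|u(x_{T\pm j})-u(y_j^\pm)\|\le CA\sqrt{\kappa d}. \tag{8}$$

*Step 2: the past noise and the future displacement have nearly the same mean.* For a continuation $y$, define

$$\Psi(y)=-\frac1{\sigma\sqrt d}\sum_{j\in J}\big(Z'_{j+1}+u(y_j)+u(y_{j+1})\big),$$

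$$\Phi(y)=\frac1{\sigma\sqrt d}\sum_{j\in J}(y_j-y_{j+2})=\Psi(y)-\frac1{\sigma\sqrt d}\sum_{j\in J}Z'_{j+2}.$$

Both have mean $v$ given $y_0=x_T$. As functions of the noise, both have Lipschitz constant at most $(2\sqrt m+2mL\Lambda\sqrt n)/(\sigma\sqrt d)$. Since $m\le n$, this is at most $\sqrt q$, where

$$q=\frac{4A^2m}{\sigma^2d},\qquad q\sqrt d\le4A^2\zeta. \tag{9}$$

Let $V=(\sigma\sqrt d)^{-1}\sum_{j\in J}(x_{T+j}-x_{T+j+2})$. Adding (4) and (5) gives

$$Z_t=-\bar Z_t-u(x_t)-u(x_{t-1})-e_t-\bar e_t.$$

Substitute this into $w$, and substitute (4) into $V$. Then (8) and the identity $m\sqrt\kappa/\sigma=M\eta$ give

$$w=v+\xi+r,\qquad V=v+\xi'+r',\qquad\|r\|+\|r'\|\le CAM\eta, \tag{10}$$

where $\xi=\Psi(y^-)-v$ and $\xi'=\Phi(y^+)-v$. Fact (F1) applies to $\xi$ given $\mathcal F^+$, and to $\xi'$ given $\mathcal F^-$. By Jensen's inequality, (8), $\eta\le1$ and $M\le\sqrt m/\sigma$,

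$$\|v\|\le\frac{Cm}\sigma\big(\sqrt{L+\kappa}+A\sqrt\kappa\big)\le CAM,\qquad\|V\|\le\|v\|+\sqrt{qd}+\|r'\|\le\frac{CA\sqrt m}\sigma. \tag{11}$$

*Step 3: the adversary's problem.* We have $g_1=v+\xi+r+G_1$, and $\mathrm{TV}(\mathcal N(a,I),\mathcal N(a',I))\le|a-a'|$. So deleting $r$ changes the conditional law of $g_1$ given $(S,x_T)$ by at most $\|r\|$ in expected total variation.

Now condition on $(S,x_T)$. Let $\tilde\xi$ be an independent copy of $\xi$, and let $G$ be an independent standard Gaussian vector. If $q^2\le1/2$, two uses of (F1) give

$$\begin{aligned}1+\chi^2\big(\mathrm{Law}(\xi+G_1)\,\|\,\mathcal N(0,I)\big)&=\mathbb Ee^{\langle\xi,\tilde\xi\rangle}\le\mathbb Ee^{q|\xi|^2/2}\\&=\mathbb Ee^{\sqrt q\langle G,\xi\rangle}\le\mathbb Ee^{q^2|G|^2/2}=(1-q^2)^{-d/2}.\end{aligned}$$

The relative entropy is at most the logarithm of this, hence at most $dq^2$. By Pinsker's inequality, deleting $\xi$ costs at most $2q\sqrt d$ in total variation. That bound is trivial if $q^2>1/2$. With (9) and (10), this proves part 1 in the planted model.

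*Step 4: the estimator.* Let $s'=k^{-1}\sum_i\langle g_i,V\rangle$ and $\bar G=k^{-1}\sum_iG_i$. By (10),

$$s'-\mu^2=\langle\bar G,V\rangle+\langle\xi,V\rangle+\langle v+r,\xi'\rangle+\big(\langle v+r,v+r'\rangle-|v|^2\big).$$

We bound the expected absolute value of each term.

- The first is at most $\|V\|/\sqrt k$.
- The second is at most $\sqrt q\,\|V\|\le CA^2\zeta$, because $V$ is $\mathcal F^+$-measurable.
- The third is at most $\sqrt q\,\|v+r\|\le CA^2\zeta$, because $v+r=w-\xi$ is $\mathcal F^-$-measurable.
- The fourth is at most $CA^2M^2\eta$, by Cauchy–Schwarz, (10) and (11).

*Step 5: the real model.* The left side of part 1 is the total variation distance between two joint laws. One is the law of $(S,\theta_T,g_1)$. The other is obtained by drawing $(S,\theta_T)$ and then $g_1\sim\mathcal N(v,I)$. By Lemma 3.1, each changes by at most $\zeta$ between the planted and real models. This proves part 1.

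In the real model, $s'-s=k^{-1}\sum_i(R_i-\sqrt d)\langle c_i,V\rangle$, and the $R_i$ are independent of the canaries and the run. We have $\mathrm{Var}(R_i)\le1$ and $\mathbb ER_i^2=d$, so $|\mathbb ER_i-\sqrt d|\le d^{-1/2}$. Hence

$$\mathbb E\min\{1,|s-\mu^2|\}\le\mathbb E\min\{1,|s'-\mu^2|\}+\mathbb E\min\{1,|V|(k^{-1/2}+d^{-1/2})\}.$$

Each term on the right is within $\zeta$ of its planted value. Step 4 and (11) now give part 2, since $|\hat\mu^2-\mu^2|\le|s-\mu^2|$.

*Step 6: conversion to $\varepsilon$.* Changing either argument of $\mathsf H_\varepsilon$ by $\alpha$ in total variation changes its value by at most $e^\varepsilon\alpha$. The function $\mathsf H_\varepsilon(\mathcal N(\mu,1),\mathcal N(0,1))$ is jointly continuous in $(\mu,\varepsilon)$, and is unchanged by swapping its arguments. It decreases to zero in $\varepsilon$, strictly while it is positive.

It follows that if $\mu\to\mu_0$ and the distance in part 1 tends to zero, then $\varepsilon^*\to\varepsilon_G(\mu_0;\delta)$. Likewise $\varepsilon_G(\cdot\,;\delta)$ is continuous. The variables $\mu$ are tight by (11) and Lemma 3.1. Parts 1 and 2 therefore imply part 3 along any subsequence on which $\mu$ converges in distribution, and so along the whole sequence. ∎

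### Proof of Theorem 5.1

By Lemma 3.1 we may use the canary-free run. The hypotheses imply $d\to\infty$ and $n/N\to0$. So Step 1 above applies to continuations of any length $O(n)$, started at any round $T+O(n)$. Implied constants may depend on $\sup Ln$ and on the bounded range of rescaled times considered. We write $\approx$ for a difference that tends to zero in probability.

*Step 1: compactness.* For a continuation $y$ from $x_T$, define

$$X(j/n)=\frac{x_{T+j}-x_T}{\sqrt{nd}},\qquad Y(j/n)=\frac{y_j-y_0}{\sqrt{nd}},\qquad\varphi(j/n)=\sqrt{\frac nd}\ \mathbb E[u(y_j)\mid x_T],$$

and interpolate linearly. The path $X$ is also defined at negative times. Put

$$\Delta_n(a)=\mathbb E[|Y(a)|^2\mid x_T],\qquad\Gamma_n(a,b)=\langle\varphi(a),\varphi(b)\rangle,\qquad\beta=1+\sqrt{n/d}\,|u(x_T)|.$$

By (7), $\|\beta\|=O(1)$. Write $\|\cdot\|_*$ for the $L^2$ norm given $x_T$. We have

$$\|y_j-y_0\|_*\le j|u(x_T)|+\sqrt{jd}+L\sum_{i<j}\|y_i-y_0\|_*.$$

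For $j=O(n)$, Grönwall's inequality gives $\|y_j-y_0\|_*=O(\beta\sqrt{nd})$, and so $\|u(y_j)\|_*=O(\beta\sqrt{d/n})$. At grid points we therefore have

$$\|Y(a)-Y(b)\|_*=\sqrt{|a-b|}+O(\beta|a-b|),\qquad|\varphi(a)-\varphi(b)|\le Ln\,\|Y(a)-Y(b)\|_*. \tag{12}$$

By the Arzelà–Ascoli theorem, $(\beta,\Delta_n,\Gamma_n)$ is tight for locally uniform convergence. In any subsequential limit $(\Delta,\Gamma)$, both functions are continuous, $\Delta\ge0$, and $\Gamma$ is positive semidefinite. By (12), $\Delta(a)/a\to1$ as $a\downarrow0$.

*Step 2: reflection.* Given their common starting point, the rescaled forward and backward continuations are i.i.d. Their values are $O(d^{-1/2})$-Lipschitz functions of their noise. By (8), they approximate the rescaled run within $O(\eta)$ in $L^2$. Rounding a time to the grid costs $O(n^{-1/2})$.

By (F1), the length of an increment of either continuation concentrates around the same conditional mean. Starting the continuations at rescaled time $p$, we obtain for fixed $p\le a\le b$

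$$|X(b)-X(a)|\approx|X(2p-b)-X(2p-a)|.$$

Now fix $a,b\ge0$. The intervals $[-a,b]$ and $[0,a+b]$ both reflect onto $[-2(a+b),-(a+b)]$, about $p=-a-b/2$ and $p=-(a+b)/2$ respectively. Hence $|X(b)-X(-a)|\approx|X(a+b)|$.

Applying (F1) to the continuations from time 0 gives $|X(\pm a)|^2\approx\Delta_n(a)$ for each fixed $a\ge0$. Their conditional independence and the covariance bound in (F1) give

$$\langle X(-a),X(b)\rangle\approx\big\langle\mathbb E[Y(a)\mid x_T],\mathbb E[Y(b)\mid x_T]\big\rangle\approx\int_0^a\!\!\int_0^b\Gamma_n.$$

Expanding $|X(b)-X(-a)|^2$, we find that every limit satisfies

$$\Delta(a)+\Delta(b)-\Delta(a+b)=2\int_0^a\!\!\int_0^b\Gamma. \tag{13}$$

This holds almost surely for all rational $a,b\ge0$, and hence for all $a,b\ge0$.

*Step 3: the spectral measure.* The right side of (13) is a positive semidefinite kernel, so (F3) applies to $\Delta$. The measure $\rho_0=\gamma\delta_0+\lambda\,\pi(d\lambda)$ has total mass $\Delta'(0+)=1$. Differentiating (13) gives

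$$2\Gamma(a,b)=\int\lambda e^{-\lambda(a+b)}\rho_0(d\lambda)\qquad(a+b>0).$$

Continuity and monotone convergence extend this to $a=b=0$. In particular $\int\lambda\,d\rho_0<\infty$.

By Skorokhod's theorem we may assume almost sure convergence along the subsequence. Since $v_j=-\sqrt{d/n}\,[\varphi(j/n)+\varphi((j+1)/n)]$, we have $nQ_{jl}=4\Gamma(j/n,l/n)+o(1)$ uniformly in $j,l\le n$. Let $\rho$ be the image of $\rho_0$ under $z=e^{-\lambda/n}$. Then

$$\Big|4\Gamma(j/n,l/n)-n\int(1-z^2)z^{j+l}\rho(dz)\Big|\le\int\big(2\lambda-n(1-e^{-2\lambda/n})\big)\rho_0(d\lambda),$$

which tends to zero by dominated convergence. Thus every subsequence has a further subsequence along which the infimum in the theorem tends to zero in distribution. This proves the first claim. Summing over $j,l\in J$ gives (6). ∎

### Proof of Corollary 5.2

Pass to a subsequence on which $|J_0|$ and $|J_1|$ are constant and all pairwise distances between lags, multiplied by $L$, converge in $[0,\infty]$. Let $J'\subseteq J_1$ consist of the lags within $O(1/L)$ of the largest. By induction, it suffices to show that deleting $J'$ costs $o(1)$.

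Fix $a\ge1$ and put $T'=T-\min J'+\lceil a/L\rceil$. Eventually $T'$ precedes $T$ and every participation outside $J'$. It is uniform on $N$ consecutive integers in $[N/2,2N]$. Relative to $T'$, the participations in $J'$ have lags in $[a/L,n-2]$ for some $n\asymp1/L$. So $A$ and $M$ are bounded, and $\eta\to0$.

At round $T'$, (6) gives $\mu^2\le m^2L/(ea\sigma^2)+o_P(1)$. By part 1 of Theorem 4.3, the joint law of $(S,\theta_{T'})$ and $c_1$ is within $O(a^{-1/2})+o(1)$ of the product of its marginals. The implied constant does not depend on $a$. By Lemma 3.1, the law of $(S,\theta_{T'})$ is within $\zeta$ of its canary-free law.

So deleting $J'$ changes the law of $(S,\theta_{T'},c_1)$ by $O(a^{-1/2})+o(1)$. The remaining rounds apply the same Markov kernel under both schedules and cannot increase this distance. Let $a\to\infty$. ∎

### Proof of Proposition 5.3

The first rule is $U_t(\theta)=\omega_t-\theta$, with i.i.d. $\omega_t\sim\mathcal N(0,100\sigma^2I)$. Then $\theta_T=\omega_T+\sigma Z_T$, so $(S,\theta_T)$ is independent of the canaries and $\varepsilon^*=0$.

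The second rule is $U_t(\theta)=\psi(\operatorname{sign}\theta)-\theta$, where $\psi$ is a table of $2^d$ independent $\mathcal N(0,100\sigma^2I)$ vectors. The table is part of $S$. As in Proposition 3.2, either update can be shared among enough clients to avoid clipping with probability tending to one.

Under the first rule, with or without canaries, the sign patterns of $\theta_1,\dots,\theta_K$ are independent and uniform. A pattern therefore repeats among $\theta_0,\dots,\theta_K$ with probability at most $(K+1)^22^{-d}$. Couple the rules by setting $\psi(\operatorname{sign}\theta_{t-1})=\omega_t$ at each first visit, and filling the other entries from an independent table. The two runs coincide unless a pattern repeats. This proves the total variation claim.

For the leakage under the second rule, use the planted model and the same coupling. With probability tending to one, the entry $\psi(\operatorname{sign}\theta_{T-1})=\omega_T$ lies within $2\sigma\sqrt d$ of $\theta_T$. The other entries come from a list of at most $2^d+K$ vectors, each independent of $\omega_T+\sigma Z_T$. Each lies that close with probability at most

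$$\Pr(\chi_d^2\le d/25)\le(e/25)^{d/2}\le3^{-d}.$$

So with probability tending to one, the adversary recovers $a=\operatorname{sign}(\theta_{T-1})/\sqrt d$ by finding the nearest table entry. By the law of large numbers, $\langle w,a\rangle\to\mu_0=\sigma^{-1}\sqrt{2/(101\pi)}$. The statistic $\langle g_1,a\rangle$ then gives $\varepsilon^*\ge\varepsilon_G(\mu_0;\delta)-o_P(1)$, which exceeds $\varepsilon_1$ when $\sigma$ is small enough. ∎
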